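# Beyond Scheduling: The Asymptotic Capacity Region of a Provisioned Mid-haul with Small Buffers and Rarely Reachable Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a split radio access network, a central unit feeds remote units over a mid-haul of fixed capacity while the air rates fluctuate. This mismatch has been treated as a scheduling problem. We ask for its information-theoretic limit, allowing arbitrary codes and small remote buffers. Users are backlogged and form classes of statistically identical members, the channel is i.i.d. over slots, and packet length and decoding delay are unrestricted. In the regime we study, each user is rarely reachable and takes a small share of the peak rate. The buffers hold many slots of data, but far fewer slots than a user waits between opportunities. Such buffers are asymptotically useless to every scheduler, yet codes can exploit them.

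We determine the limiting capacity region for a shared Passive Optical Network whose capacity is at least the mean air rate. The result extends to trees of depth $h$ whose links have at least $h$ times their mean offered load. The region has one inequality per class,
$$\mathbb E[y\ln(y/m)]\le \mathbb E[a-y],$$
where $a$, $y$ and $m$ are the air rate, the delivered rate and the mid-haul rate used for delivery in a slot. In this regime the gain over scheduling is unbounded for bursty channels, but no code recovers more than half of the throughput that scheduling loses.

## I. Introduction

A virtualized radio access network keeps user data at a Central Unit (CU) and carries it to Remote Units (RUs) over a *mid-haul*, typically a Passive Optical Network (PON). It is economical to size the PON for the average air rate. The PON is then the bottleneck when the channels are good, and it sits partly idle when they are bad.

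Sinha, Andrews and Ananth [1] formalized this mismatch. To prevent queues at the RUs, they require data to cross the mid-haul and the air in the same slot. They give exact and approximate algorithms for the resulting per-slot problem. Any improvement of those algorithms remains inside one fixed throughput region. This paper asks whether that region is the true limit of a network whose RUs store little data.

A small buffer seems unlikely to help. If there are many users and nobody knows which will be reachable next, the buffer will almost always hold data for the wrong ones. We show that this reasoning is correct for every scheduler and false for codes.

The buffer can hold symbols that are useful as side information to *whichever* user appears. Given that side information, an RU can expand $m$ mid-haul bits into $y>m$ useful air bits. In the regime described in the abstract, the exact price is $y\ln(y/m)$ bits of otherwise idle air time. This determines the capacity region whenever the mid-haul has enough spare capacity to carry the side information.

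The paper proceeds as follows:

- Section II gives the model and the regime.
- Section III bounds all schedulers and illustrates how coding does better.
- Section IV states the capacity theorem, with explicit error terms.
- Section V gives a closed form for a shared PON.
- Section VI constructs the code, by repeatedly lengthening Reed–Solomon codewords.
- Section VII proves the converse, for linear and nonlinear codes.
- Section VIII discusses limitations and related work.

## II. Problem Formulation

*System Model:* Each user $j$ is attached to one RU. In slot $t$, it can receive at rate $\gamma_{jk}(t)$ on resource block (RB) $k$ of that RU. As in [1], each RB is assigned to at most one user, and only that user receives it. With assignment indicators $x_{jk}(t)$, the air rate of user $j$ is
$$a_j(t)=\sum_k\gamma_{jk}(t)x_{jk}(t).$$
A user is *active* if $\gamma_{jk}(t)>0$ for some $k$.

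The users of each RU are partitioned into *classes*. Class $c$ has $n_c$ users and air rate $a_c=\sum_{j\in c}a_j$. The state $\gamma(t)$ takes finitely many values and is i.i.d. over slots. Its law is invariant under permutations of the users within a class. Correlations across users, RBs and RUs are otherwise arbitrary.

The mid-haul can carry $C(U)$ units per slot to a set $U$ of RUs, where $C(\cdot)$ is monotone and submodular and $C(\emptyset)=0$. The min-cut function of any wired network qualifies. The feasible vectors of class rates form the polymatroid
$$P=\Big\{m\ge0:\ \sum_{c\text{ at an RU in }U}m_c\le C(U)\ \ \forall U\Big\}.$$

*Traffic Model:* Users are backlogged. The CU holds independent uniform messages $W_j$, one per user. One unit of rate is $L$ bits, and $L$ may be arbitrarily large.

*Decision Variables and Constraints:* The *history* consists of the channel states up to the present slot, together with common randomness independent of the messages and channels. All nodes know it, and the RB assignment is a function of it.

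In slot $t$, RU $i$ receives $M_i(t)$, an arbitrary function of the messages and the history. From $M_i(t)$ and its buffer content $Q_i(t)$, it computes a signal $Y_j(t)$ for each of its users and the next content $Q_i(t+1)$. Given the history:

- $(M_i(t))_{i\in U}$ takes at most $2^{LC(U)}$ values, for each $U$;
- $Q_i(t)$ takes at most $2^{LB_i}$ values;
- $Y_j(t)$ takes at most $2^{La_j(t)}$ values.

After $T$ slots, user $j$ decodes $W_j$ from $Y_j(1),\dots,Y_j(T)$. A code is a *scheduler* if every signal and buffer content is a list of raw message bits whose positions are determined by the history.

*The Regime:* We use the following parameters.

| Symbol | Meaning |
|---|---|
| $A$ | upper bound on every class air rate $a_c$ and every $C(U)$ |
| $\delta$ | upper bound on every user air rate $a_j$ |
| $\pi$ | upper bound on the probability that a given user is active |
| $B$ | total buffer size $\sum_iB_i$ |
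| $b$ | minimum over $i$ of $B_i$ divided by the number of classes at RU $i$ |

Our bounds are non-asymptotic. They meet when
$$\delta/A\to0,\qquad b/A\to\infty,\qquad \pi B/A\to0. \tag{1}$$
A small $\pi$ describes users who are only sporadically reachable. It also arises under ordinary fading if we fix the rule that each RB goes to its strongest user, with random tie-breaking. Setting the other rates to zero then gives $\pi\le\kappa/\min_c n_c$, where $\kappa$ is the number of RBs per RU.

*Special Case:* Let $X_i=\sum_k\max_j\gamma_{jk}$ be the largest air rate available at RU $i$. Suppose the mid-haul is a tree with link capacities $C_e$ and at most $h$ links on each CU-to-RU path. We call it *provisioned* if
$$C_e\ \ge\ h\sum_{i\text{ below }e}\mathbb E X_i\qquad\text{for every link }e. \tag{2}$$
The general model of [1] has $h=2$. Its main special case, a single PON of capacity $C$, has $h=1$. There (2) says only that $C$ is at least the mean total air rate.

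*Objective:* The class rate is $r_c=\sum_{j\in c}H(W_j)/(LT)$. The *capacity region* $\mathcal R$ is the closure of the set of vectors $r$ achievable, for some $L$, with vanishing error as $T\to\infty$. Our code treats all members of a class equally, so the results also apply to a common concave utility such as proportional fairness.

## III. Sub-Optimality of Scheduling

**Definition 1.** A *plan* is a random triple $(a,y,m)$ of class vectors, taking finitely many values and jointly distributed with one state $\gamma$, such that $a$ arises from an RB assignment for $\gamma$, and
$$0\le m\le y\le a,\qquad m\in P.$$

Let $\mathcal R_0$ be the set of vectors $\mathbb Em$ over all plans. This is the bufferless throughput region of [1], written in class totals.

**Lemma 1.** *Every rate vector achievable by schedulers satisfies $r\le r^0+e$ for some $r^0\in\mathcal R_0$ and some $e\ge0$ with $\sum_ce_c\le\pi B$.*

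*Proof.* By Fano's inequality, the rate of a user is asymptotically at most the rate at which it receives its own message bits. Each such bit either crosses the mid-haul in the slot of its delivery or is already in the buffer.

The class totals of the first kind lie in $P$ and are at most $a(t)$, so their time-averaged mean lies in $\mathcal R_0$. Bits of the second kind must belong to active users. The buffers are filled before $\gamma(t)$ is drawn, so the mean volume of these bits is at most $\pi B$ per slot. ∎

The following illustration shows how coding escapes this bound. Take one RU, $n$ users and $C=1$. In half of the slots nobody is active. In the others, two uniformly chosen users are active, each with its own RB of rate $1$. By Lemma 1, scheduling achieves at most $1/2+B/n$.

Now use the idle slots to fill the buffer with bundles, each containing one undelivered symbol of every user. Hand these to whoever appears. Soon, for every pair of users, each holds symbols that the other wants. When a pair is active, one unit of XORs on the mid-haul delivers two units of data, and consumes about two units of side information.

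Use one third of the active slots in this way. In the remaining two thirds, send one user its own data and give the other user bundles. For large $n$ and $1\ll B\ll n$, the throughput approaches $2/3$.

## IV. Structure of the Capacity Region

We take $y\ln(y/m)$ to be $0$ if $y=0$, and $+\infty$ if $y>m=0$.

**Definition 2.** A plan is *admissible* if, for every class $c$,
$$J_c:=\mathbb E\Big[y_c\ln\frac{y_c}{m_c}\Big]\ \le\ \mathbb E[a_c-y_c]. \tag{3}$$
Let $\mathcal R^*$ be the set of $r$ such that $0\le r\le\mathbb Ey$ for some admissible plan.

Below, $(r-\eta)^+$ is taken coordinatewise.

> **Theorem 2 (Capacity region).** *Let the mid-haul be a provisioned tree, and let $\delta<A$, $b\ge2A$ and $\pi B<A$. There is an absolute constant $K$ such that, with*
> $$\eta=KA\left(\frac1{\ln(A/\delta)}+\sqrt{\frac Ab}+\frac1{\ln(A/(\pi B))}\right),$$
> *we have*
> $$r\in\mathcal R\ \Rightarrow\ (r-\eta)^+\in\mathcal R^*,\qquad r\in\mathcal R^*\ \Rightarrow\ (r-\eta)^+\in\mathcal R.$$
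> *In the regime (1), the capacity region is therefore $\mathcal R^*$ up to $o(A)$.*

The theorem follows from an inner and an outer bound, both stated for a general mid-haul. The inner bound needs spare mid-haul capacity for the side information.

**Definition 3.** A *refill* for a plan is a finitely valued random vector $f\ge0$, jointly distributed with the plan, such that $m+f\in P$ and $\mathbb Ef_c\ge J_c$ for every $c$.

**Lemma 3.** *On a provisioned tree, every admissible plan has a refill.*

*Proof.* See Appendix A. ∎

> **Theorem 4 (Inner bound).** *Let $b\ge2\tau A$ for an integer $\tau\ge1$. If an admissible plan has a refill, then $\mathcal R$ contains the vector*
> $$r_c=\Big(\mathbb Ey_c-\mathbb E\min\Big\{y_c,\frac{4\delta y_c}{m_c}\Big\}-\pi A-\frac A{\sqrt\tau}\Big)^+,$$
> *where the minimum is $0$ when $y_c=0$.*

> **Theorem 5 (Outer bound).** *If $0<\pi B<A$ and $r\in\mathcal R$, then*
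> $$\Big(r-\frac{4A}{\ln(A/(\pi B))}\Big)^+\in\mathcal R^*.$$

*Proof of Theorem 2.* The first implication is Theorem 5. For the second, apply Lemma 3 and Theorem 4 with $\tau=\lfloor b/(2A)\rfloor$. It remains to bound the expected minimum. Put $p=\delta/A$.

- Outcomes with $m_c\ge A\sqrt p$ contribute at most $4A\sqrt p$.
- Outcomes with $y_c\le Ap^{1/4}$ contribute at most $Ap^{1/4}$.
- All other outcomes have $\ln(y_c/m_c)\ge\frac14\ln(1/p)$. Since $J_c\le A$, they contribute at most $4A/\ln(1/p)$.

The total is $O(A/\ln(1/p))$. Finally, $\pi A\le\pi B\le A/\ln(A/(\pi B))$. ∎

One consequence is immediate. Since $y\ln(y/m)\ge y-m$, condition (3) gives
$$\mathbb Ey\le\tfrac12(\mathbb Em+\mathbb Ea).$$
Here $\mathbb Em$ is achievable by bufferless scheduling, and $\mathbb Ea$ is achievable with an unlimited mid-haul. So in the regime (1), no code closes more than half of the gap between the two.

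## V. Capacity with an Overall PON Constraint

Consider a single PON of capacity $C$, with one class per RU and an exchangeable vector $(X_i)$. Let $X=\sum_iX_i$, and assume $\mathbb EX\le C$ and $\Pr(X>C)>0$. The best sum rate in $\mathcal R_0$ is $\mathbb E\min\{X,C\}$.

> **Corollary 6.** *Under these assumptions, the best sum rate in $\mathcal R^*$ is $\mathbb E\min\{X,D\}$, where $D>C$ solves*
> $$\mathbb E\,\varphi(\min\{X,D\})=\mathbb EX,\qquad \varphi(y)=y+y\max\{0,\ln(y/C)\}.$$

*Proof.* The left side is continuous in $D$. It is below $\mathbb EX$ at $D=C$ and above it at $D=\max X$, so $D$ exists. Put $\hat y=\min\{X,D\}$.

Let $\bar y=\sum_cy_c\le X$ for an admissible plan. Summing (3) and using the log-sum inequality gives $\mathbb E\varphi(\bar y)\le\mathbb EX$. Convexity of $\varphi$ gives
$$\varphi(\bar y)-\varphi(\hat y)\ge\varphi'(D)(\bar y-\hat y),$$
both when $\hat y=D$ and when $\bar y\le\hat y=X<D$. Taking expectations yields $\mathbb E\bar y\le\mathbb E\hat y$.

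For equality, take $a_i=X_i$, and split $\hat y$ and $\min\{X,C\}$ among the RUs in proportion to $X_i$. By exchangeability, (3) holds with equality at each RU. ∎

Thus coding makes the PON behave as if its capacity were $D$. For example, let $X=GC$ with probability $1/G$, and $X=0$ otherwise. Then $D(1+\ln(D/C))=GC$, and the limiting sum rates are as follows.

| $G$ | Best scheduler | Best code | Unlimited mid-haul |
|---|---|---|---|
| 2 | $0.500\,C$ | $0.727\,C$ | $C$ |
| 10 | $0.100\,C$ | $0.413\,C$ | $C$ |
| 100 | $0.010\,C$ | $0.239\,C$ | $C$ |

The ratio of the best code to the best scheduler is $D/C\ge G/(1+\ln G)$, which is unbounded. To realize the regime (1), let each burst activate $\kappa$ uniformly chosen users of one RU, each on its own RB of rate $GC/\kappa$. Then let $\kappa$, $B$ and $n/(\kappa B)$ grow.

## VI. A Coding Algorithm for the General Problem

We prove Theorem 4. Each class is coded separately, using mid-haul rate $m_c+f_c$ and buffer space $b$. We therefore drop the index $c$ and write $n$ for the class size.

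### A. Lengthening a codeword with an unknown recipient

Fix integers $1\le d\le N\le n$ and distinct points $\xi_1,\dots,\xi_N$ in a field of size $2^\beta$.

A *seating of level $s$* is an injective map $u$ from an $s$-subset of $\{1,\dots,N\}$ to the users. A *codeword* for $u$ is a polynomial $g$ of degree less than $d$, known to the CU. It is *served* once user $u(p)$ knows $g(\xi_p)$ for every occupied seat $p$.

**Algorithm 1: Operations on codewords**

1. **Create.** For a seating of level $d$, interpolate $g$ through one new message symbol of each seated user.
2. **Extend.** Let $g$ be a codeword of level $s<N$, and let $p$ be an empty seat. If an unseated user receives $g(\xi_p)$, put that user in seat $p$. Call $g$ a *$p$-marked* codeword for the enlarged seating.
3. **Merge.** For a seating of level $s+1$, take a $p$-marked codeword $g_p$ for each occupied seat $p$. Fix one such seat $p_0$. Replace these $s+1$ codewords by the $s$ unmarked codewords $g_p-g_{p_0}$, $p\ne p_0$.
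4. **Deliver.** For a codeword of level $N$, send its $d$ coefficients over the mid-haul. In the same slot, the RU sends each of the $N$ seated users its evaluation.

If all outputs of a merge are served, then so are all inputs. Indeed, the user in seat $q$ already knows $g_q(\xi_q)$, and the differences then determine $g_p(\xi_q)$ for every $p$.

The CU does not know who will receive a buffered symbol. To handle this, define a *level-$s$ bundle* to contain one symbol $g(\xi_p)$ for every pair $(u,p)$ of a level-$s$ seating and an empty seat. Here $g$ is an unmarked codeword for $u$. All symbols, in all bundles, come from different codewords. A recipient who is already seated in $u$ ignores that symbol, and its codeword remains available for later use.

**Lemma 7.** *Let $\Delta$ be a sufficiently divisible integer. There are integers $q_s$, $d\le s<N$, with the following property. If every user receives $q_s$ level-$s$ bundles, then extending and merging consumes $\Delta/s$ codewords of level $s$ and produces $\Delta/(s+1)$ codewords of level $s+1$. Both sets are spread equally over the seatings. Over all levels, the bundles contain $\Delta\,\chi(N,d)$ symbols, where*
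$$\chi(N,d)=\sum_{s=d}^{N-1}\Big(\frac1s+\frac1{n-s}\Big).$$

*Proof.* Let $Z_s$ be the number of level-$s$ seatings. Then
$$Z_s(N-s)(n-s)=(s+1)Z_{s+1}.$$
Put $q_s=\Delta/(s(s+1)Z_{s+1})$. Each triple of a seating, an empty seat and an unseated user gives exactly $q_s$ extensions. So each level-$s$ seating loses $q_s(N-s)(n-s)=\Delta/(sZ_s)$ codewords.

Each level-$(s+1)$ seating gains $q_s$ marked codewords per seat. These merge into $sq_s=\Delta/((s+1)Z_{s+1})$ codewords. The number of symbols sent at level $s$ is
$$nq_sZ_s(N-s)=\frac{\Delta n}{s(n-s)}=\Delta\Big(\frac1s+\frac1{n-s}\Big).\qquad∎$$

A batch of $\Delta$ message symbols thus starts as $\Delta/d$ codewords and ends as $\Delta/N$ codewords. Delivering them takes $\Delta$ air symbols but only $\Delta d/N$ mid-haul symbols.

### B. Proof of Theorem 4

In each slot, apply a fresh uniform permutation to the users of each class. Draw the plan and its refill for the permuted state, make the choices of Steps 1 and 2, and undo the permutation. The permuted state has the law of $\gamma$ and is independent of the permutation. Hence the class totals keep their law, and all users of a class are treated symmetrically.

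**Step 1: Choosing the code.** If $a<2\delta$ or $y=0$, set $(N,d)=(1,1)$, which is uncoded delivery. Otherwise set
$$N=\lfloor a/(2\delta)\rfloor,\qquad d=\min\{N,\lceil Nm/y\rceil+1\}.$$
In both cases put $y'=mN/d$. Then $m\le y'\le y$, and for $y>0$,
$$y-y'\le4\delta y/m. \tag{4}$$
This is clear if $a<2\delta$. Otherwise, $d\le Nm/y+2$ gives $y-y'\le2y^2/(Nm+2y)$, and $Nm+2y\ge(N+1)m\ge ym/(2\delta)$.

Let $\nu$ be the number of active users in the class. If $d<N$, then $N\le\nu/2\le n/2$ and $d-1\ge Nm/y$. Therefore
$$\chi(N,d)\le\ln\frac N{d-1}+\frac{2N}n\le\ln\frac ym+\frac\nu n.$$
If $d=N$, then $\chi=0$. So the required rate of side information, $J'=\mathbb E[y'\chi]$, is at most $J+\pi A$. Also $\chi\ge(N-d)/N$, so $\mathbb E[y'-m]\le J'$.

Let $J_0=(J-A/\sqrt\tau)^+$. If $J'>J_0$, switch each slot independently to $(N,d)=(1,1)$ and $y'=m$, with probability $1-J_0/J'$. This lowers $\mathbb Ey'$ by at most $J'-J_0$. We now have
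$$\mathbb E[y'\chi]\le J_0,\qquad \mathbb Ey'\ge\mathbb Ey-\mathbb E\min\{y,4\delta y/m\}-\pi A-A/\sqrt\tau. \tag{5}$$
It remains to achieve the rate $\mathbb Ey'$, which we may assume is positive.

**Step 2: Delivery opportunities.** When $y'>0$, give user $j$ the share $y'_j=a_jy'/a$. This is at most $a_j$ and at most $y'/N$. Lay intervals of lengths $y'_j$ end to end, and wrap them into $N$ rows of length $y'/N$, as in [12]. Each column meets $N$ distinct users and so defines a level-$N$ seating.

The slot thus offers a volume $y'/N$ of codeword deliveries. These use air rate $y'_j$ at user $j$ and mid-haul rate $dy'/N=m$. By symmetry, for each $(N,d)$, all level-$N$ seatings are offered the same mean volume.

**Step 3: Side information.** Divide time into frames of $\tau$ slots. During a frame, the CU uses the refill $f$ to load the buffer. During the next frame, the RU hands out this load as early as possible, in proportion to the idle air rates $a_j-y'_j$. It then discards what remains. At most $2\tau A\le b$ units are ever stored.

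The volume handed out in a frame is $\min\{F,F'\}$, where $F$ is the previous frame's total refill and $F'$ is this frame's total idle air. Each is a sum of $\tau$ i.i.d. variables in $[0,A]$ with mean at least $J$. For $F'$, this uses (3). Each has standard deviation at most $A\sqrt\tau/2$, so
$$\mathbb E\min\{F,F'\}\ge\tau J-A\sqrt\tau.$$
By symmetry, each user is offered at least $J_0/n$ units per slot on average. The offers in successive frames form a stationary 1-dependent sequence, so the law of large numbers applies.

**Step 4: The pipeline.** Only finitely many pairs $(N,d)$ occur, and we use one field for all of them. Let
$$\rho_{N,d}=\mathbb E\big[y'\,\mathbf 1\{(N,d)\text{ is used}\}\big],$$
and ignore the pairs with $\rho_{N,d}=0$. Fix $\varepsilon>0$. For a large $\Omega$, choose batch sizes $\Delta_{N,d}$, divisible as in Lemma 7, with
$$(1-\varepsilon)\Omega\rho_{N,d}\le\Delta_{N,d}\le\Omega\rho_{N,d}.$$

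A *parcel* consists of all the bundles that one user must receive for one batch of each pair. Any parcel can go to any user. By (5), a parcel has at most $\Omega J_0/n$ symbols. This size does not depend on $L$. Fix $L$ so large that rounding to whole parcels and codewords costs at most an $\varepsilon/2$ fraction of each positive mean offer in Steps 2 and 3.

Use blocks of $T_0$ slots, and put $q=\lfloor(1-\varepsilon)T_0L/(\beta\Omega)\rfloor$. Start every seating with a stock of $O(T_0)$ zero polynomials. Make the stocks large enough for one block of deliveries, for $nq$ parcels, and for two further frames of spare parcels. In each block, do the following.

1. Form parcels from the stocks. The CU always loads undelivered parcels that are not already in the buffer. Each user accepts $q$ parcels, and further offers to it are discarded.
2. For each pair $(N,d)$, deliver $q\Delta_{N,d}/N$ codewords of level $N$, equally many for each seating.
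3. At the end of the block, merge the extended codewords and create $q$ new batches for each pair, equally over the seatings. Put the resulting codewords, and all unused ones, in the stocks.

Every quota is at most a $1-\varepsilon$ fraction of the corresponding mean offer before rounding. So for any fixed number $\ell$ of blocks, all quotas are met with probability tending to one as $T_0\to\infty$. By Lemma 7, each stock then returns to its initial size after each block.

Regard all inputs of a merge as parents of all its outputs. After $\ell$ blocks, a created codeword is served unless it or one of its descendants is still in stock. Each codeword has at most $N!$ created ancestors. So only $O(T_0)$ message symbols are missing, with a constant independent of $\ell$.

The history identifies these symbols. Since $\mathbb Em>0$, they can be sent uncoded in $O(T_0)$ further slots with high probability. Letting $T_0\to\infty$ and then $\ell\to\infty$ gives a rate of at least $(1-\varepsilon)^2\mathbb Ey'$, shared equally among the users. Since $\varepsilon$ is arbitrary, (5) proves the theorem. ∎

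## VII. The Converse

We prove Theorem 5. The idea is to pool the users' knowledge in a random order. When a user joins the pool, the information about its message has arrived either through its own signal or through the signals of earlier users. We charge the first kind to the mid-haul and the second kind to wasted air time.

### A. Prices

Fix weights $w_c>0$, and let $|w|=\sum_cw_c$. For $\mu\ge0$, define
$$\Phi(\mu)=\mathbb E\max_{a,y,m}\sum_c\Big[w_cy_c+\mu_c\Big(a_c-y_c-y_c\ln\frac{y_c}{m_c}\Big)\Big]. \tag{6}$$
The maximum is over the triples that Definition 1 allows in state $\gamma$.

**Lemma 8.** *The set $\mathcal R^*$ is compact and convex. For $0<\varepsilon\le1/2$,*
$$\inf_{\varepsilon w\le\mu\le w/2}\Phi(\mu)\ \le\ \max_{r\in\mathcal R^*}w\cdot r+\varepsilon A|w|.$$

*Proof.* See Appendix B. ∎

Fix $\mu$ in this range. Users inherit the parameters of their class. Put
$$\Lambda_c=\mu_ce^{w_c/\mu_c-2}\ge\mu_c,\qquad\Lambda=\max_c\Lambda_c\le e^{1/\varepsilon}|w|.$$
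Give user $j$ the random score $\sigma_j=\min\{\Lambda_j,\mu_j/\omega_j\}$, where the $\omega_j$ are uniform on $(0,1]$ and independent of each other and of everything else. Then
$$\mathbb E\sigma_j=w_j-\mu_j,\qquad s\Pr(\sigma_j\ge s)\le\mu_j\quad\forall s>0. \tag{7}$$
Users join the pool in decreasing order of score, with ties broken by index. Let $S_l$ be the set of users who join before user $l$.

### B. Reduction to one slot

Measure information in units of $L$ bits. Every information quantity below is computed for a fixed realization of the channel states, the common randomness and the scores. The symbol $\mathbb E$ averages over these.

In slot $t$, write
$$Y_j=Y_j(t),\qquad V_j=(W_j,Y_j(1),\dots,Y_j(t-1)),\qquad z_j=H(Y_j\mid V_j).$$
Let $Q$ be the contents of all buffers at the start of the slot. A set used as a subscript denotes the corresponding tuple.

Fano's inequality gives $Tr_j\le\mathbb E\,I(W_j;Y_j^T)+o(T)$, where $r_j$ is the rate of user $j$ and $Y_j^T$ is its entire received sequence. We bound this information in two ways. The chain rule gives
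$$I(W_j;Y_j^T)\le\sum_t(a_j-z_j).$$
Independence of the messages and the chain rule give
$$I(W_l;Y_l^T)\le I(W_l;Y^T_{S_l\cup l}\mid W_{S_l})\le\sum_tI(V_l;Y_{S_l\cup l}\mid V_{S_l}).$$
Weight the first bound by $\mu_j$ and the second by $\sigma_l$. The left sides do not depend on the scores, so (7) yields
$$T\,w\cdot r\le\sum_t\mathbb E\Big[\sum_j\mu_j(a_j-z_j)+\sum_l\sigma_lI(V_l;Y_{S_l\cup l}\mid V_{S_l})\Big]+o(T). \tag{8}$$

Now fix a slot and its history. Choose class prices $\lambda_c\in[0,\Lambda]$, which may depend on the history but not on the scores. Let $\prec$ be a total order of the users by nonincreasing price. For a set $S$, write $S^{\prec j}=\{j'\in S:j'\prec j\}$.

The chain rule in the order $\prec$ gives
$$I(V_l;Y_{S_l\cup l}\mid V_{S_l})=o_l+\sum_{j\in S_l}e_{jl},$$
where
$$o_l=I\big(V_l;Y_l\mid V_{S_l},Y_{S_l^{\prec l}}\big),\qquad e_{jl}=I\big(V_l;Y_j\mid V_{S_l},Y_{(S_l\cup l)^{\prec j}}\big).$$

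### C. Information received by other users

**Lemma 9.** *Averaging over the scores,*
$$\mathbb E_\sigma\sum_l\sigma_l\sum_{j\in S_l}e_{jl}\le\sum_j\mu_jz_j.$$

*Proof.* Fix $j$. For $S\not\ni j$, let
$$z_j(S)=H(Y_j\mid V_j,V_S,Y_{S^{\prec j}}).$$
This is nonnegative and nonincreasing in $S$, and $z_j(\emptyset)=z_j$. For $l\ne j$, put
$$d_{jl}=z_j(S_l\setminus j)-z_j\big((S_l\setminus j)\cup l\big)\ge0.$$
These differences telescope along the order in which the users other than $j$ join. Hence $\sum_ld_{jl}\le z_j$. They also do not depend on $\sigma_j$.

If $j\in S_l$ and $S=S_l\setminus j$, then
$$e_{jl}=H\big(Y_j\mid V_j,V_S,Y_{(S\cup l)^{\prec j}}\big)-z_j(S\cup l)\le d_{jl}.$$
Condition on all scores except $\sigma_j$. The event $j\in S_l$ requires $\sigma_j\ge\sigma_l$, so by (7) it has probability at most $\mu_j/\sigma_l$. The terms involving $j$ therefore have total mean at most $\mu_j\sum_ld_{jl}\le\mu_jz_j$. ∎

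### D. Information received directly

Put $\zeta_l=I(V_l;Q\mid V_{S_l})$ and $\zeta=\sum_{l\text{ active}}\zeta_l$.

**Lemma 10.** *We have*
$$\sum_l\sigma_lo_l\le\sum_la_l(\sigma_l-\lambda_l)^++\max_{v\in P}\lambda\cdot v+\Lambda\zeta.$$
*Moreover, $\mathbb E\zeta\le\pi B$, where the mean is also taken over the history.*

*Proof.* For $\theta\ge0$, let $U_\theta$ be the set of RUs having a class of price greater than $\theta$. If $\lambda_l>\theta$, then $Y_l$ and all $Y_j$ with $j\prec l$ are functions of $(M_{U_\theta},Q)$. Hence
$$o_l\le I(V_l;M_{U_\theta},Q\mid V_{S_l})=\zeta_l+I(V_l;M_{U_\theta}\mid V_{S_l},Q).$$
By the chain rule, the last terms sum over all users to at most $H(M_{U_\theta})\le C(U_\theta)$. Inactive users have $o_l=0$. Thus
$$\sum_{l:\lambda_l>\theta}o_l\le C(U_\theta)+\zeta.$$

Edmonds' greedy theorem [11] states that $\int_0^\infty C(U_\theta)\,d\theta=\max_{v\in P}\lambda\cdot v$. Integrating over $0\le\theta\le\Lambda$ therefore gives
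$$\sum_l\lambda_lo_l\le\max_{v\in P}\lambda\cdot v+\Lambda\zeta.$$
The first claim follows because $0\le o_l\le a_l$.

For the second, the chain rule gives $\sum_l\zeta_l\le H(Q)\le B$. Each $\zeta_l$ is determined by the scores and the history before slot $t$, so it is independent of $\gamma(t)$. Each user is active with probability at most $\pi$. ∎

### E. Completing the proof

By Lemma 9, the terms $z_j$ cancel. By Lemma 10, the bracket in (8), averaged over the scores, is at most
$$\mu\cdot a+\Big[\max_{v\in P}\lambda\cdot v+\sum_ca_c\,\mathbb E(\sigma_c-\lambda_c)^+\Big]+\Lambda\,\mathbb E_\sigma\zeta, \tag{9}$$
where $\sigma_c$ is the score of any member of class $c$.

To choose $\lambda$, define for $0\le m\le a_c$
$$\psi_c(m)=\int_0^m\min\{\Lambda_c,\mu_ca_c/s\}\,ds.$$
This function is concave and $\Lambda$-Lipschitz. The definition of the scores gives
$$a_c\,\mathbb E(\sigma_c-\lambda_c)^+=\max_{0\le m\le a_c}\,[\psi_c(m)-\lambda_cm].$$
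By the minimax theorem, the minimum of the bracket in (9) over $0\le\lambda_c\le\Lambda$ equals
$$\max_{v\in P,\ 0\le m\le a}\ \sum_c\big[\psi_c(m_c)-\Lambda(m_c-v_c)^+\big]\ \le\max_{m\in P,\ m\le a}\ \sum_c\psi_c(m_c).$$
The inequality follows by replacing $m$ with $\min\{m,v\}\in P$. We take $\lambda$ to be a minimizer.

With $y_c=\min\{a_c,m_c\Lambda_c/\mu_c\}\in[m_c,a_c]$, direct integration gives
$$\psi_c(m_c)=(w_c-\mu_c)y_c-\mu_cy_c\ln(y_c/m_c).$$
So the first two terms of (9) sum to at most the maximum in (6) for the current state. Averaging in (8), we obtain for every $r\in\mathcal R$
$$w\cdot r\le\Phi(\mu)+\Lambda\pi B.$$
Lemma 8 now gives
$$w\cdot r\le\max_{r'\in\mathcal R^*}w\cdot r'+\big(\varepsilon A+e^{1/\varepsilon}\pi B\big)|w|. \tag{10}$$
By continuity, this holds for all $w\ge0$.

Let $x=\ln(A/(\pi B))$. If $x\le4$, the theorem is trivial because $r_c\le A$. Otherwise take $\varepsilon=2/x$. The coefficient of $|w|$ in (10) is then $A(2/x+e^{-x/2})\le4A/x$.

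Apply (10) to weights supported on the coordinates where $r_c>4A/x$. Since $\mathcal R^*$ is compact, convex and downward closed in the nonnegative orthant, it follows that $(r-4A/x)^+\in\mathcal R^*$. ∎

## VIII. Discussion and Related Work

For provisioned trees in the regime (1), we have determined what any code can achieve, and shown that scheduling can fall short by an arbitrarily large factor.

The result has three limitations. First, the code needs very long packets and has a long decoding delay, although nothing stays at an RU for more than $2\tau$ slots. Second, without (2), Theorems 4 and 5 still hold, but we have not shown that they meet. Third, when users are frequently or predictably reachable, ordinary prefetching can help, and Theorem 2 does not determine the capacity.

The network model comes from [1], which builds on gradient scheduling [2]. Scheduling under backhaul limits is also studied in [3]. These works forward uncoded data.

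The closest coding results are those of Maddah-Ali and Tse [4] on stale channel information, and of Wang [5] and Gatzianas, Georgiadis and Tassiulas [6] on broadcast erasure channels with feedback. Geng et al. [9] treat erasure relay networks. The idea of enlarging a group by one accidental recipient, and then merging $s+1$ symbols into $s$, is taken from [4]–[6]. It corresponds to $d=1$ in Algorithm 1. Using polynomials of higher degree reduces the harmonic cost to a logarithm at every expansion ratio, which is needed to meet the converse.

Giving one receiver the signals of others is the classical degradation argument [10], also used in [4]–[6]. Our converse adds the random scores and the second ordering by mid-haul price. Together they account for air time, mid-haul cuts and memory in one inequality.

Side information also enables coded multicast in caching [7] and index coding [8]. In caching, the placement is addressed to known users and the demands are uncertain. Here the demands are known and the recipients are uncertain. We are not aware of an earlier capacity characterization for this setting.

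## References

[1] A. Sinha, M. Andrews and P. Ananth, "Scheduling algorithms for 5G networks with mid-haul capacity constraints," arXiv:1903.11270, 2019.

[2] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Operations Research*, vol. 53, 2005.

[3] J. Ghimire and C. Rosenberg, "Revisiting scheduling in heterogeneous networks when the backhaul is limited," *IEEE J. Sel. Areas Commun.*, vol. 33, 2015.

[4] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] C.-C. Wang, "On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] M. Gatzianas, L. Georgiadis and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: capacity and algorithms," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

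[7] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] M. J. Neely, A. Saber Tehrani and Z. Zhang, "Dynamic index coding for wireless broadcast networks," arXiv:1108.1977, 2011.

[9] Q. Geng et al., "On the capacity region of broadcast packet erasure relay networks with feedback," *Proc. IEEE ICC*, 2019.

[10] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[11] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[12] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, 1959.

## Appendix

### A. Proof of Lemma 3

On a tree, $P$ consists of the nonnegative vectors that respect every link capacity. Write $c\sim e$ if class $c$ uses link $e$. Put
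$$v_e=\frac1{C_e}\sum_{c\sim e}m_c\in[0,1],\qquad u_e=\mathbb Ev_e.$$
By (3), $J_c\le\mathbb E[a_c-m_c]$. Together with (2), this gives
$$\sum_{c\sim e}J_c\le C_e(1/h-u_e). \tag{11}$$
In particular, $u_e\le1/h$ for every link.

Let $s_c=1-\sum_{e:\,c\sim e}u_e$. A path has at most $h$ links, so $s_c\ge1/h-u_e$ whenever $c\sim e$. By (11), $s_c>0$ if $J_c>0$. Put $g_c=J_c/s_c$ in that case, and $g_c=0$ otherwise. Then (11) gives $\sum_{c\sim e}g_c\le C_e$.

Define
$$f_c=g_c\Big(1-\sum_{e:\,c\sim e}v_e\Big)^+.$$
The load of $f$ on link $e$ is at most $C_e(1-v_e)$, so $m+f\in P$. Also $\mathbb Ef_c\ge g_cs_c=J_c$. ∎

### B. Proof of Lemma 8

The function $y\ln(y/m)$ is jointly convex, lower semicontinuous and homogeneous of degree one. Replacing $y$ and $m$ by their conditional means, given the state and the RB assignment, therefore preserves admissibility and $\mathbb Ey$.

For each pair of a state and an assignment, let $p$ be its probability, and use the variables $(p,py,pm)$. These range over a polytope. The vector $\mathbb Ey$ is linear in them, and the constraints (3) are convex and lower semicontinuous. Hence $\mathcal R^*$ is compact and convex.

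Moreover, the maximum of $w\cdot\mathbb Ey$ is a concave, upper semicontinuous function of additive perturbations of (3). So there is no duality gap:
$$\max_{r\in\mathcal R^*}w\cdot r=\inf_{\mu\ge0}\Phi(\mu).$$

It remains to restrict $\mu$. Raising a coordinate $\mu_c<\varepsilon w_c$ to $\varepsilon w_c$ increases $\Phi$ by at most $\varepsilon w_cA$.

Lowering a coordinate $\mu_c>w_c/2$ to $w_c/2$ does not increase $\Phi$. Indeed, since $y\ln(y/m)\ge y-m$, the term of class $c$ in (6) at price $w_c/2$ is at most
$$\tfrac12w_c(a_c+m_c)\le w_cm_c+\mu_c(a_c-m_c).$$
The right side is attained at the original price by taking $y_c=m_c$. Applying these changes to all coordinates proves the lemma. ∎
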